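# Pairwise rejection-free Monte Carlo moves tracers at best diffusively in the untruncated Lennard-Jones system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rejection-free method of Peters and de With leaves the velocity distribution and the collision rule open. We determine how much this freedom can accelerate particle transport. We consider all schemes in which each pair potential triggers and balances its own collisions and the equilibrium velocities are independent of the positions. For the three-dimensional Lennard-Jones system without cutoff, at any fixed density and temperature, the mean-square displacement relative to the centre of mass is at most a constant times the number of collisions per particle. Mixing $N$ labelled particles therefore requires at least of order $N^{5/3}$ collisions. This remains true for cutoffs above a constant times $(\ln N)^{1/3}$. Short reversible straight event chains attain the displacement bound up to a constant factor.

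## I. Introduction

Local Metropolis sampling moves particles by diffusion, so crossing a box of side $L$ takes of order $L^2$ sweeps. Event-driven Monte Carlo methods aim to do better through persistent motion. Following the event chains for hard spheres [2], Peters and de With [1] gave such a method for smooth potentials. Particles fly along straight lines, and each term of the energy causes collisions at a rate proportional to its own increase.

What happens at a collision is a design choice. Reference [1] offers reflections with an arbitrary mass matrix, as well as straight event chains, and attributes the speed of irreversible chains to non-diffusive dynamics. These constructions developed into factorized event-chain Monte Carlo [3] and the bouncy particle sampler [4]. Forward [5] and Newtonian [6,7] rules followed, and the tracer diffusion constant is one of the benchmarks used to compare rules [6]. Whether large-scale observables of molecular systems benefit from non-reversibility is raised as an open question in Ref. [7].

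In one dimension event chains can improve scaling exponents [8,9]. The general limits on lifted Markov processes allow a square-root gain [10,11], which here would mean $L$ sweeps in place of $L^2$. Other results concern product targets. They include a lower bound on the number of events [12] and diffusion limits for the energy of a Gaussian target under particular rules [13,14]. These results do not exclude a collision rule that transports interacting particles ballistically.

We exclude this for the untruncated three-dimensional Lennard-Jones system, for all pairwise schemes of the class defined in Sec. II. The collision rule may be random, may depend on the entire configuration, and may change every velocity at once. A scheme already present in Ref. [1] turns out to give the largest possible mean-square displacement per collision, up to a constant factor.

The proof uses the forward-backward martingale idea of Lyons and Zheng [15]. Related variance bounds [16] are the basis of the closest diffusivity results, for a tracer in asymmetric exclusion [17] and for self-repelling walks [18] in three or more dimensions. Those works treat a specified dynamics. Here the decomposition is applied to the collision count, which removes the collision rule from the estimate. What remains is a problem in the statics of a random framework of bars.

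## II. A speed limit for event-driven schemes

### A. Admissible collision rules

Let $U=\sum_\alpha U_\alpha$, and let $\pi\propto e^{-\beta U}$ be the canonical distribution. We assume that the $U_\alpha$ are locally Lipschitz away from particle overlaps, with locally summable Lipschitz constants.

A *scheme* has an auxiliary variable $z$, with a probability law $\nu$ on a standard Borel space. It determines velocities $v(z)=(v_1,\dots,v_N)$ with $\int|v|\,d\nu<\infty$. Between events $z$ is fixed and $dx/ds=v(z)$. Put
$$g_\alpha(x,z)=\beta\,v(z)\cdot\nabla U_\alpha(x),\qquad g_\alpha^\pm=\max(\pm g_\alpha,0).$$
The events obey three rules.

1. Potential $\alpha$ triggers collisions at rate $g_\alpha^+$, as in Eq. (5) of Ref. [1].
2. At such a collision $z$ jumps according to a kernel $Q_\alpha$ that balances the flux of that potential:
$$\int\nu(dz)\,g_\alpha^+(x,z)\,Q_\alpha(x,z;dz')=g_\alpha^-(x,z')\,\nu(dz').\tag{1}$$
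3. At a locally finite set of times, fixed or independently drawn, $z$ may be redrawn by any kernels that preserve $\nu$. These kernels may depend on $x$.

Equation (1) is the usual validity condition for factorized samplers [5,19]. It holds whenever the collision is a $\nu$-preserving involution that reverses $g_\alpha$. Examples are the reflections of Ref. [1] with any mass matrix, and the exchange of the moving and resting partners in a straight event chain.

The process starts from $\mu=\pi\otimes\nu$. We write $\langle\cdot\rangle$ for averages over $\mu$ and $\mathbb E$ for averages over trajectories. The mean collision rate is $\Lambda=\sum_\alpha\langle g_\alpha^+\rangle$.

### B. Counting collisions in both directions of time

**Theorem 1.** *For every scheme with $\Lambda<\infty$ and all measurable functions $\theta_\alpha(x)$,*
$$\mathbb E\Big(\int_0^t\sum_\alpha\theta_\alpha g_\alpha\,ds\Big)^2\le4t\sum_\alpha\langle\theta_\alpha^2g_\alpha^+\rangle.\tag{2}$$

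*Proof.* Assume that the right side is finite. Appendix A shows that the law of the state is $\mu$ at all times, and that the time-reversed trajectory has collisions of type $\alpha$ at rate $g_\alpha^-$. Let $\Theta$ be the sum of $\theta_\alpha(x)$ over all collisions in $[0,t]$, each with its own type and position. This sum is unchanged by time reversal. Define
$$M^\pm=\Theta-\int_0^t\sum_\alpha\theta_\alpha g_\alpha^\pm\,ds.$$
Then $M^+$ is a compensated jump sum for the forward process, and $M^-$ is one for the reversed process. The martingale isometry gives $\mathbb E(M^\pm)^2=t\sum_\alpha\langle\theta_\alpha^2g_\alpha^\pm\rangle$. The two values are equal by Eq. (1). The integral in Eq. (2) is $M^--M^+$, so the triangle inequality finishes the proof. ∎

The right side of Eq. (2) contains neither the collision rule nor the redrawing protocol.

### C. Two simple examples

The constant 4 is optimal. Take one particle on a circle, with $\beta=1$, velocities $\pm1$, and reversal at each collision. Let $U_1=-U_2$ be a triangular wave with slopes $\pm K$. For $\theta_1=-\theta_2=1/(2U_1')$ the integral is the displacement, and the bound equals $t/K$. The velocity flips at rate $K$, so the mean-square displacement is indeed asymptotic to $t/K$.

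For a general system, the choice $\theta_\alpha=1$ gives
$$\beta^2\,\mathbb E\big[U(x(t))-U(x(0))\big]^2\le4\Lambda t.\tag{3}$$
Halving the energy autocorrelation thus takes at least $\beta^2\operatorname{Var}(U)/4$ collisions on average. This is an analogue of the heat-capacity bound of Li and Sokal [20].

## III. The 3-D Lennard-Jones system

Consider $N=\rho L^3$ particles in a periodic cube of side $L$. Let $u_{\rm LJ}(r)=4(r^{-12}-r^{-6})$, and choose a cutoff $r_c\in[2,\infty]$. The pair potential is $u(r)=u_{\rm LJ}(r)-u_{\rm LJ}(r_c)$ for $r<r_c$ and zero otherwise.

A *bond* $\alpha$ joins a particle $i$ to a periodic image of a particle $j>i$. It has length $r_\alpha$, direction $e_\alpha$ and energy $U_\alpha=u(r_\alpha)$. All schemes below use this decomposition, so
$$g_\alpha=\beta u'(r_\alpha)\,\dot r_\alpha,\qquad\dot r_\alpha=e_\alpha\cdot(v_j-v_i).$$
Appendix B shows that $\Lambda<\infty$. We measure cost by $n=\Lambda t/N$, the expected number of collisions per particle.

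Let $D_i$ be the unwrapped displacement of particle $i$ during $[0,t]$, minus that of the centre of mass. Let
$$F(x)=\Big|\sum_j\exp\big(2\pi\mathrm i\,x_j^{(1)}/L\big)\Big|$$
be the amplitude of the longest density wave along the first axis.

From here on $\beta,\rho>0$ are arbitrary and fixed, and $N\ge N_0(\beta,\rho)$. The positive constants $c,C$ depend only on $\beta$ and $\rho$ and may change from line to line.

### A. Arbitrary schemes

**Theorem 2.** *For $r_c=\infty$, every scheme satisfies, for all $t\ge0$,*
$$\frac1N\sum_i\mathbb E|D_i|^2\le Cn,\tag{4}$$
$$\mathbb E\big[F(x(t))-F(x(0))\big]^2\le CNn.\tag{5}$$
*For a finite cutoff $r_c\ge C$, every scheme satisfies*
$$\frac1N\sum_i\mathbb E|D_i|\le C\sqrt n+CNe^{-cr_c^3}\,n.\tag{6}$$

The proof is in Appendix C. To apply Theorem 1, we must write the velocity of a tracer, relative to a common frame, as $\sum_\alpha\tau_\alpha\dot r_\alpha$. By the principle of virtual work, the $\tau_\alpha$ are bar tensions that support a point force on the tracer. The stress around a point force decays as $r^{-2}$, and in three dimensions this is square summable at large distances. The right side of Eq. (2) therefore does not grow with the box.

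**Corollary.** *Let $C(\ln N)^{1/3}\le r_c\le\infty$. If the law of the labelled configurations $(x(0),x(t))$ is within total variation distance $1/2$ of $\pi\otimes\pi$, then $\Lambda t\ge cN^{5/3}$.*

*Proof.* By Lemma 1 in Appendix B, $x_i-x_j$ has density at most $C/L^3$ under $\pi$. Two independent copies are therefore at torus distance at least $c_1L$ with probability at least $3/4$, for some constant $c_1>0$. The hypothesis gives $\mathbb E|D_i-D_j|\ge c_1L/4$ for every pair. The last term of Eq. (6) is at most $n/L$, so Theorem 2 yields $cL\le C\sqrt n+n/L$. Hence $n\ge cL^2$. ∎

Equation (5) concerns an observable that ignores labels. It shows that halving the autocorrelation of $F$ takes at least $c\operatorname{Var}(F)/N$ collisions per particle.

### B. Straight event chains attain the bound

In the reversible straight event chain [1,2], a particle and one of the six axis directions are drawn uniformly at each integer time. The active particle moves with speed $\ell$ and passes its velocity to its partner at each collision.

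**Theorem 3.** *There is $\ell_0(\beta,\rho)>0$ with the following property. Let $r_c\in[2,\infty]$, and let $\ell\in[\ell_0/2,\ell_0]$ with $L/\ell$ an integer. After any whole number $t$ of chains,*
$$\frac1N\sum_i\mathbb E|D_i|^2\ge c\,(n+t/N).\tag{7}$$

The proof is in Appendix D. Thus Eq. (4) is sharp up to its constant, even if the start of each chain is charged as an event.

## IV. Discussion

For tracer transport in the untruncated system, mass matrices, irreversible direction sets and new collision rules can gain only a bounded factor over short reversible chains. That factor depends on the state point and may matter in practice. We have not estimated it. To improve the exponent, a method must leave the class studied here, for example through larger factors, position-dependent velocity distributions, or swap and cluster moves.

The $N^{5/3}$ bound concerns labelled particles. Observables that ignore labels may relax faster, subject to Eqs. (3) and (5). At the liquid-vapour critical point, finite-size scaling predicts $\operatorname{Var}(F)/N\sim L^{y}$ with $y\approx1.96$. If this unproved prediction holds, Eq. (5) forces critical slowing down for every pairwise scheme without cutoff. Theorem 3 concerns displacement and gives no upper bound on the mixing time.

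The Corollary covers cutoff-free sampling and the common choice $r_c=L/2$. It does not cover the fixed cutoff $2.5$ simulated in Ref. [1], to which only Theorems 1 and 3 apply. With a fixed cutoff some particles are not rigidly attached to the others, and we leave that case open.

## Appendix A: Time reversal

Time reversal of piecewise deterministic processes is treated in Ref. [21]. We give a direct argument for the present class, conditioning on the redrawing times.

Define a reversed scheme with velocity $-v(z)$ and collision rates $g_\alpha^-$. Its kernels $Q_\alpha^*$ are given, at each $x$, by
$$\nu(dz)\,g_\alpha^+(z)\,Q_\alpha(z;dz')=\nu(dz')\,g_\alpha^-(z')\,Q_\alpha^*(z';dz).$$
This disintegration exists by Eq. (1). Replace each redrawing kernel by its $\nu$-adjoint, applied at the reflected time.

Along a flight of duration $s$ we have $\int\sum_\alpha(g_\alpha^+-g_\alpha^-)=\beta\Delta U$. Therefore
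$$e^{-\beta U(x)}\,e^{-\int\sum_\alpha g_\alpha^+}=e^{-\beta U(x+sv)}\,e^{-\int\sum_\alpha g_\alpha^-}.$$
The map $x\mapsto x+sv$ preserves volume. Hence the flight, collision and redrawing kernels are each $\mu$-adjoint to their reversed versions.

The weight of a history with finitely many collisions is $\mu$ times a product of these kernels. It thus equals the weight of the reversed history under the reversed scheme started from $\mu$. Summing over histories shows that the law at any time, restricted to finitely many collisions so far, is at most $\mu$.

The expected number of collisions up to time $t$ or a possible explosion is then at most $\Lambda t<\infty$. So there is no explosion, the law is exactly $\mu$, and the reversed trajectory follows the reversed scheme.

## Appendix B: Equilibrium estimates

All estimates here are uniform in $r_c\in[2,\infty]$. Lemma 1 is a canonical version of Ruelle's superstability bound [22], for which the Lennard-Jones core allows a short proof.

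Tile the torus by cubic cells of a common side in $[1,2]$. Identify a cell with its centre $m$, and let $N_m$ be its occupation number. Write $d$ for distance on the torus. The pair potential $\bar u$, summed over images, satisfies
$$2d^{-12}-C(1+d)^{-6}\le\bar u\le Cd^{-12}\mathbf 1_{d<2}.\tag{B1}$$

For a set $Y$ of points let $H(Y)=\sum_{\rm pairs}d^{-12}$. Any $p\ge2$ points in one cell have $H\ge cp^5$. Indeed, if the cell is divided into $\lfloor(p/2)^{1/3}\rfloor^3$ subcubes, at least $p/2$ pairs share a subcube.

Let $Z_K=\int e^{-\beta U}$ be the configurational integral for $K\le N$ particles in the same torus. Given $K-1$ particles, the points farther than a small constant from all of them fill at least half the torus. By Eq. (B1), the mean insertion energy over these points is at most $C$. Jensen's inequality gives
$$Z_K\ge cL^3Z_{K-1},\qquad\text{so}\qquad KZ_{K-1}/Z_K\le\zeta\tag{B2}$$
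for a constant $\zeta\ge1$.

**Lemma 1.** *There is a constant $\xi\ge1$ such that, for $|Y|=k\le K\le N$,*
$$q_K(Y):=\frac{K!}{(K-k)!\,Z_K}\int e^{-\beta U(Y\cup X)}\,dX\le\xi^ke^{-\beta H(Y)}.$$

*Proof.* Use induction on $K$. The case $k=0$ is trivial. Choose $y\in Y$, lying in cell $o$. For the full configuration $Y\cup X$ put
$$M=\max_m\frac{N_m}{1+d(m,o)}.$$
Split the integral at a constant threshold $M_0\ge2$.

If $M\le M_0$, the interaction of $y$ with the other particles is at least $H(Y)-H(Y\setminus y)-CM_0$. This uses Eq. (B1) and the summability of $(1+d)^{-5}$. Remove $y$, and apply Eq. (B2) and the induction hypothesis. This part contributes at most
$$\zeta e^{\beta CM_0}\,\xi^{k-1}e^{-\beta H(Y)}.$$

If $M>M_0$, let $m^*$ be a maximizing cell and $p=N_{m^*}$. Then $p>M_0(1+d(m^*,o))$, and $N_m\le p\,(1+d(m,m^*))$ for all $m$. Let $Y'$ be the part of $Y$ outside $m^*$. Using the two copies of $d^{-12}$ in Eq. (B1) separately, the pairs that meet $m^*$ have total energy at least
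$$H(Y)-H(Y')+cp^5-Cp^2.$$
Remove all $p$ particles. Suppose $p'$ of them belong to $X$. Choosing their labels and integrating their positions over the cell leaves $q_{K-p}(Y')$, with a combinatorial and volume factor of at most
$$\frac{8^{p'}}{p'!}\,\frac{K!\,Z_{K-p}}{(K-p)!\,Z_K}\le(8\zeta)^p.$$
For each $p$ there are at most $Cp^3$ choices of $m^*$. By induction, this part contributes at most
$$\xi^ke^{-\beta H(Y)}\sum_{p>M_0}Cp^3(8\zeta)^pe^{-\beta(cp^5-Cp^2)}.$$
Choose $M_0$ so that the sum is at most $1/2$, and then set $\xi=2\zeta e^{\beta CM_0}$. ∎

Lemma 1 bounds every moment of $N_m$ uniformly in $N$. It also gives
$$\Big\langle\sum_\alpha|u'(r_\alpha)|\Big\rangle\le CN,\qquad\big\langle e^{\sum_j\psi(x_j)}\big\rangle\le\exp\Big(\xi\int(e^\psi-1)\Big)\quad(\psi\ge0).\tag{B3}$$
The first bound implies $\Lambda<\infty$. The second follows by expanding $\prod_j[1+(e^{\psi(x_j)}-1)]$, and it holds for any $K\le N$ particles.

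**Lemma 2.** *A given ball of radius $R$ in $\mathbb R^3$ contains no periodic image of any particle with probability at most $Ce^{-cR^3}$.*

*Proof.* For $R\ge L$ the probability is zero. Otherwise the ball contains a cube $V$ of side $R$ that embeds in the torus.

Equation (B1) and the bound $H\ge cp^5$ give $U\ge\sum_mN_m^2-CN$. Equation (B2) gives $Z_N\ge(cL^3)^N$. Hence, for a large constant $A$, the event $\sum_mN_m^2>AN$ has probability at most $e^{-N}$. Outside this event at least $N/2$ particles are *loose*, meaning that $\sum_{j\ne i}\bar u^-(x_i-x_j)\le A'$ for a suitable constant $A'$.

Let $E$ be the event that $V$ is empty and $\sum_mN_m^2\le AN$. Fix a large constant $s\ge2$. Place $k=\lfloor R/(3s)\rfloor^3\le N/4$ disjoint cubes of side $3s$ in $V$, each with a central cubic slot of side $s$.

Starting from a configuration in $E$, move an ordered $k$-tuple of loose particles into the slots, one in each. Their new interactions are nonpositive, so the energy rises by at most $kA'$. There are at least $(N/4)^k$ tuples. The resulting configuration identifies the tuple, and the old positions range over a volume of at most $L^{3k}$. Integrating gives
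$$\pi(E)\,(N/4)^k\,s^{3k}e^{-\beta A'k}\le L^{3k}.$$
For large $s$ this yields $\pi(E)\le e^{-k}$. Finally, $e^{-k}+e^{-N}\le Ce^{-cR^3}$. ∎

## Appendix C: Proof of Theorem 2

### 1. Local frameworks

Extend the particles, velocities and cells periodically to $\mathbb R^3$. Let $t_1,\dots,t_4$ be the vertices of a regular tetrahedron inscribed in the unit sphere. Fix $\eta\in(0,1/10)$ so small that the following holds whenever $|P_k-t_k|\le\eta$ and $|p|\le\eta$. The $P_k$ form a nondegenerate tetrahedron containing $p$, and the directions from $p$ to $P_1,P_2,P_3$ are linearly independent. By compactness, the nondegeneracy and the independence are uniform.

Call a scale $R$ *good* for cell $m$ if each of the four balls $B(m+Rt_k,\eta R)$ contains a particle. The particles nearest to the four centres, which are almost surely unique, are the *anchors* at that scale.

Let $R_m\ge10/\eta$ be the least power of two such that it and all larger powers of two are good. Let $S_m$ be the least power of two that is at least $3R_{m'}/\eta$ for every cell $m'$ equal to or touching $m$. Lemma 2 and a union bound give
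$$\pi(S_m>R)\le Ce^{-cR^3}.\tag{C1}$$

For $y$ in cell $m$, write $y=\sum_ka_kp_k$ as a convex combination of the anchors at scale $R_m$. Define the periodic velocity field $W(y)=\sum_ka_kv_{p_k}$. Let $\overline W$ be its average over the torus.

**Lemma 3.** *Let $y$ lie in cell $m$, and let $y'=y+le$ with $|e|=1$ and $0<l\le1$. There are coefficients $c_\alpha$, independent of $v$, such that*
$$e\cdot\big(W(y')-W(y)\big)=\sum_\alpha c_\alpha\dot r_\alpha,\qquad\sum_\alpha|c_\alpha|\le C.$$
*Only bonds of length between $S_m/2$ and $4S_m$, with both ends within $2S_m$ of $m$, occur. If $y=x_i$, the same holds with $v_i$ in place of $W(y)$.*

*Proof.* The left side has the form $\sum_pf_p\cdot v_p$, for forces $f_p$ acting on particles within $\eta S_m$ of $m$. Their total magnitude is at most 2 and their sum is zero. Their total torque is $(y'-y)\times e=0$.

Let $P_1,\dots,P_4$ be the anchors of $m$ at scale $S_m$. Resolve each $f_p$ along the segments from $p$ to $P_1,P_2,P_3$, and slide each component along its segment to the anchor. This changes $\sum f_p\cdot v_p$ by a bounded combination of the corresponding $\dot r_\alpha$. It preserves the total force and torque.

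Force systems on the four anchors with zero total force and torque form a six-dimensional space. The six edge tensions of a nondegenerate tetrahedron are a basis of this space. Their coefficients are bounded by scaling and compactness. A segment between two images of the same particle has $\dot r=0$ and is omitted. ∎

### 2. Spreading a point force

Fix a particle $i$, with $x_i\in[0,L)^3$, and a unit vector $e$. Let $e_1,e_2,e_3$ be the axis vectors. For $y$ uniform in $[0,L)^3$, draw the three segments from $x_i$ to $y+10Le_k$. Their lengths lie between $9L$ and $12L$.

The matrix whose columns are these segments divided by $10L$ is within $0.3$ of the identity in operator norm. Their directions $w_k$ therefore satisfy $e=\sum_kb_kw_k$ with $|b_k|\le2$. By periodicity,
$$e\cdot\big(W(y)-v_i\big)=\sum_kb_k\,w_k\cdot\big(W(y+10Le_k)-v_i\big).$$
Cut each segment into $\lceil12L\rceil$ equal pieces, telescope, apply Lemma 3 to each piece, and average over $y$.

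For $l\ge1$, the $l$-th division point is uniform in a cube of side at least $l/13$, and it lies within distance $l$ of $x_i$. It falls in a given cell with probability at most $C/l^3$. The expected number of pieces starting in a cell at distance $r$ from $x_i$ is thus at most $C(1+r)^{-2}$. It vanishes for $r>13L$, so only boundedly many images of each torus cell contribute. We obtain
$$e\cdot(v_i-\overline W)=\sum_\alpha\tau^i_\alpha\dot r_\alpha,\qquad\tau^i=\sum_m\tau^{i,m},\qquad\sum_\alpha|\tau_\alpha^{i,m}|\le\frac C{(1+d(m,x_i))^2}.\tag{C2}$$
Here $m$ runs over the torus cells, and $\tau^{i,m}$ is supported on the bonds described in Lemma 3.

Take $r_c=\infty$ for now, and define $\mathcal E[\tau]=\sum_\alpha\tau_\alpha^2/u'(r_\alpha)$, summed over the bonds used. These bonds have $r_\alpha\ge2$, so $u'(r_\alpha)\ge r_\alpha^{-7}$. A cell that contributes to bond $\alpha$ lies within $4r_\alpha$ of its ends, so there are at most $Cr_\alpha^3$ such cells. For any numbers $\phi_i$, the Cauchy–Schwarz inequality gives
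$$\mathcal E\Big[\sum_i\phi_i\tau^i\Big]\le C\sum_mS_m^{10}\Big(\sum_i\frac{|\phi_i|}{(1+d(m,x_i))^2}\Big)^2.\tag{C3}$$
All moments of $S_m$ and $N_m$ are bounded. Applying Eq. (C3) to one particle at a time gives
$$\Big\langle\sum_i\mathcal E[\tau^i]\Big\rangle\le C\sum_{m,m'}\frac{\langle S_m^{10}N_{m'}\rangle}{(1+d(m,m'))^4}\le CN.\tag{C4}$$

The function $F$ is Lipschitz and translation invariant. Almost everywhere $\nabla_iF=\phi_ie_1$, with $|\phi_i|\le2\pi/L$ and $\sum_i\phi_i=0$. Taking $e=e_1$ and $\tau^F=\sum_i\phi_i\tau^i$, we get $dF/ds=\sum_\alpha\tau_\alpha^F\dot r_\alpha$. Since $\sum_{m'}(1+d(m,m'))^{-2}\le CL$, Eq. (C3) yields
$$\langle\mathcal E[\tau^F]\rangle\le CN.\tag{C5}$$

### 3. Conversion to collisions

Let $a_{jk}=\int|v_j-v_k|\,d\nu$, and let $\bar a$ be its average over pairs. We first show that
$$\Lambda\ge c\,\bar aN.\tag{C6}$$

For a unit vector $e$ and any vector $w$, the average of $|Oe\cdot w|$ over the 48 symmetries $O$ of the cube is at least $|w|/9$. To see this, average over signs first, and then retain the permutations that match the largest components of $e$ and $w$. The distribution $\pi$ is invariant under these symmetries and under relabelling. By Eq. (1), $\Lambda=\frac12\sum_\alpha\langle|g_\alpha|\rangle$. Independence of $x$ and $z$ then gives
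$$\Lambda\ge\frac{\beta\bar a}{18}\Big\langle\sum_\alpha|u'(r_\alpha)|\Big\rangle.$$
By Lemma 2, some constant scale $R\ge2$ is good for each cell with probability at least $1/2$. Two anchors of such a cell form a bond of length in $[R,3R]$, and each bond arises from at most $CR^3$ cells. This proves Eq. (C6) whenever $L$ and $r_c$ exceed $3R$.

Now apply Theorem 1 with $\theta_\alpha=\tau_\alpha/(\beta u'(r_\alpha))$ on the bonds used, and $\theta_\alpha=0$ otherwise. For a bond between $j$ and $k$,
$$\theta_\alpha g_\alpha=\tau_\alpha\dot r_\alpha,\qquad\int\theta_\alpha^2g_\alpha^+\,d\nu\le\frac{a_{jk}\,\tau_\alpha^2}{\beta u'(r_\alpha)}.$$
The construction of the tensions commutes with relabelling. Every pair $\{j,k\}$ therefore carries the same share of the left side of Eq. (C4), and likewise of Eq. (C5). So $a_{jk}$ may be replaced by $\bar a$, with no symmetry assumption on $\nu$. Consequently
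$$\sum_i\mathbb E\Big|\int_0^t(v_i-\overline W)\,ds\Big|^2\le Ct\bar aN\le C\Lambda t.\tag{C7}$$
The same bound holds for the mean-square increment of $F$, which is Eq. (5). Among all common displacements, subtracting that of the centre of mass minimizes the sum of squares. Thus Eq. (C7) implies Eq. (4).

For finite $r_c$, let $B$ be the event $4\max_mS_m\ge r_c$. By Eq. (C1), $\pi(B)\le CNe^{-cr_c^3}$. Outside $B$ every bond used is shorter than the cutoff. Setting the tensions to zero on $B$, the preceding argument proves Eq. (4) for the part of $D_i$ accumulated outside $B$. The remaining part has mean modulus, averaged over $i$, at most $t\bar a\,\pi(B)\le Cn\,\pi(B)$. This proves Eq. (6). ∎

## Appendix D: Proof of Theorem 3

We use the variational approach to reversible diffusion constants [16,23]. For interacting Brownian particles with a hard core, positivity of the self-diffusion constant is due to Osada [24].

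Let $\delta_k$ be the unwrapped change of the first coordinate of $x_1-x_2$ during chain $k$. By symmetry, the left side of Eq. (7) is at least $\frac14\mathbb E(\sum_{k\le t}\delta_k)^2$. Equation (B3) gives $\Lambda\le C$, so $n\le Ct/N$. It suffices to prove $\mathbb E(\sum_k\delta_k)^2\ge ct/N$.

### 1. A variational bound

By Appendix A, $(x(0),x(1),\delta_1)$ has the same law as $(x(1),x(0),-\delta_1)$. Let $j_1$ be the component of $\delta_1$ orthogonal in $L^2$ to all differences $\chi(x(1))-\chi(x(0))$ with $\chi$ bounded. Its squared norm is
$$\kappa=\inf_\chi\mathbb E\big[\delta_1+\chi(x(1))-\chi(x(0))\big]^2.$$
The variable $j_1$ is odd under reversal. Together with the orthogonality, this gives $\mathbb E[j_1|x(0)]=\mathbb E[j_1|x(1)]=0$.

Define $j_k$ in the same way for chain $k$. By the Markov property, $\mathbb E[\delta_kj_l]$ and $\mathbb E[j_kj_l]$ vanish for $k\ne l$. Both equal $\kappa$ for $k=l$. The Cauchy–Schwarz inequality gives $\mathbb E(\sum_k\delta_k)^2\ge t\kappa$. It remains to show that $\kappa\ge c/N$.

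### 2. Collision-free chains

Let $a$ be the position of particle 1 and $y$ the other positions. Give the edge $b=(a,a+\ell e)$ the weight
$$w_b=e^{-\beta\sum_j\bar u(a-y_j)}\,P_{\text{no-coll}}(b),$$
where $P_{\text{no-coll}}(b)$ is the probability that particle 1 traverses $b$ without a collision. Call $b$ *open* if no $y_j$ lies within distance $\ell$ of it.

Put $J=L/\ell$, and consider the planar periodic grid $a_0+\ell\,\mathbb Z_J^2\times\{0\}$. Let $\mathbb E'$ average over a uniform $a_0$ and an independent $y$ drawn from the canonical ensemble of $N-1$ particles.

For an open edge,
$$w_b^{-1}\le\exp\Big[C_\ell\sum_j(1+d(a,y_j))^{-6}\Big].$$
Equation (B3) gives $\mathbb E'[\mathbf 1_{\rm open}/w_b]\le C_\ell'$. Together with Eq. (B1), it also gives $Z_N/Z_{N-1}\le CL^3$.

In $\kappa$, retain only the collision-free chains that move particle 1 along an open edge in direction $e_1$ or $e_2$. With $\varphi(a)=a^{(1)}+\chi(a,y)$, and $\nabla_b\varphi$ its increment along $b$, we find
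$$\kappa\ge\frac cN\,\inf_\chi\mathbb E'\Big[J^{-2}\sum_{b\text{ open}}w_b(\nabla_b\varphi)^2\Big].\tag{D1}$$

### 3. Every cut contains many open edges

Among any $k$ grid edges, at least $k/C_0$ have disjoint $\ell$-neighbourhoods, where $C_0$ is an absolute constant. Each neighbourhood has volume at most $8\ell^3$. By Lemma 1, for small $\ell$ all $k$ edges are closed with probability at most $(8\xi\ell^3)^{k/C_0}$.

There are at most $J^24^J$ self-avoiding dual paths of $J-1$ steps, and each has at most $2^J$ subsets of edges. Choose $\ell_0$ small. A union bound shows that, with probability at least $1/2$, every such path crosses at least $(J-1)/2$ open edges.

On this event, unroll the first coordinate to obtain a cylinder, on which $\varphi(a+Le_1)=\varphi(a)+L$. For each $s$, the edges between $\{\varphi\le s\}$ and $\{\varphi>s\}$ separate the two ends of the cylinder. Their duals contain a simple circuit around it, and hence a self-avoiding path of $J-1$ steps. This path projects injectively to the torus, so it crosses at least $(J-1)/2$ open edges. Integrating over $s\in[0,L)$ gives
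$$\sum_{b\text{ open}}|\nabla_b\varphi|\ge L(J-1)/2\ge\ell J^2/4.$$
The grid has $2J^2$ edges. By the Cauchy–Schwarz inequality, the expectation in Eq. (D1) is at least $(\ell/8)^2/(2C_\ell')$ for every $\chi$. Thus $\kappa\ge c/N$. ∎
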